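# Node complexity of spatial Branch-and-Bound over all objective-independent exact reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimizing a polynomial over a box in $\mathbb R^n$ is an NLP with a linear objective and bilinear constraints. We ask how far exact reformulation can reduce the number of nodes needed by spatial Branch-and-Bound as the tolerance $\varepsilon$ tends to zero, with $n$ and the degree fixed. Any finite number of new variables may be defined, in any way, and branched on. The reformulation and its relaxations must be independent of the objective and of $\varepsilon$, and the relaxations must have bounded size and shrink with the box. Under these assumptions, and up to powers of $\log(1/\varepsilon)$, some quadratic objective needs $\varepsilon^{-(n-1)/2}$ nodes with linear relaxations, and $\varepsilon^{-(n-3)/2}$ nodes with termwise convex or second-order cone relaxations. Some quartic objective needs $\varepsilon^{-(n-4)/4}$ nodes with arbitrary semidefinite relaxations. For $n\ge2$ the first exponent is attained, and an explicit reformulation with $2n+1$ matrix inequalities of order $n+1$ solves every instance in $O(\varepsilon^{-(n-1)/4})$ nodes.

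**Keywords:** Global optimization, exact reformulation, bilinear, spatial Branch-and-Bound, cluster problem, semidefinite relaxation.

## 1. Introduction

The object of this paper is the following family of Nonlinear Programs (NLPs):

$$
\begin{aligned}
[P_f]:\quad \min_w\ & f_0+\sum_{1\le|\alpha|\le d} f_\alpha w_\alpha && (1)\\
& w_{\alpha+e_i}=w_\alpha w_{e_i}\qquad 1\le|\alpha|<d,\ i\le n && (2)\\
& -1\le w\le 1. && (3)
\end{aligned}
$$

Here $\alpha\in\mathbb N^n$ and $e_i$ is a unit vector. With $x_i=w_{e_i}$, constraints (2) say that $w_\alpha=x^\alpha$. Thus $[P_f]$ asks for the minimum $f^*$ of the polynomial $f=\sum f_\alpha x^\alpha$ on $[-1,1]^n$, written in the standard form of (Smith and Pantelides, 1999). Its constraints do not depend on $f$.

A spatial Branch-and-Bound (sBB) algorithm divides the variable ranges into boxes and bounds the objective on each box by a convex relaxation. Its speed depends heavily on the formulation. Liberti and Pantelides (2006) showed that an automatic exact reformulation, carried out once and driven by the structure of the constraints, can reduce the number of nodes by orders of magnitude. They concluded that the formulation often matters more than the details of the algorithm. This raises the question of how much the best possible reformulation can achieve.

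We answer this question in terms of the exponent of $1/\varepsilon$ in the worst-case number of nodes, where $\varepsilon$ is the optimality tolerance. The answer is exact for linear relaxations, and within an additive constant for the other two classes in Table I. The lower bounds cover every reformulation and bounding rule that is independent of $f$ and $\varepsilon$, provided the relaxations have bounded size and are inclusion monotone. No regularity is required of the new variables.

*Table I. Best achievable exponent of $1/\varepsilon$ under the assumptions of Section 2.*

| Node relaxations | Range | Lower bound | Upper bound |
|---|---|---|---|
| Linear | $n\ge2,\ d\ge2$ | $(n-1)/2$ | $(n-1)/2$ |
| Termwise convex, second-order cone | $n\ge4,\ d\ge2$ | $(n-3)/2$ | $(n-1)/2$ |
| Semidefinite | $n\ge5,\ d\ge4$ | $(n-4)/4$ | $(n-1)/4$ |

With linear relaxations, therefore, no such reformulation improves on the exponent of the Reformulation-Linearization Technique (RLT) of (Sherali and Tuncbilek, 1992). A change of variables and a few small matrix inequalities halve this exponent. No fixed level of the hierarchy of (Lasserre, 2001), on any such reformulation, lowers it by more than a further $3/4$.

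Node counts for given bounding rules have been studied under the name of the cluster problem (Du and Kearfott, 1994; Wechsung et al., 2014), together with the convergence order of particular relaxations (Bompadre and Mitsos, 2012). In integer programming, there are tree-size bounds for given formulations (Dey et al., 2023), and bounds on the number of integer variables in all small formulations (Hildebrand et al., 2017; Cevallos et al., 2018). To our knowledge, no earlier result bounds the growth in $1/\varepsilon$ of sBB trees over all reformulations.

The closest work concerns representation without branching. Scheiderer (2018) proved that the convex hull of (2)-(3) has no semidefinite representation when $n,d\ge4$. For products of small cones, obstructions were found in (Fawzi, 2019; Averkov, 2019; Saunderson, 2020). These results exclude an exact relaxation at the root node, but leave open whether $O(\log(1/\varepsilon))$ nodes could suffice. We use their arguments to obtain one finite obstruction, and then show that branching can avoid its copies only by creating very many boxes.

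Section 2 defines the model. Section 3 shows that a single relaxation is accurate for few objectives, and Section 4 derives the lower bounds from this. Section 5 presents the algorithms giving the upper bounds.

## 2. Basic concepts

An *exact reformulation* of (2)-(3) is a bounded set $Z\subset\mathbb R^N$ with an affine map sending $Z$ onto the feasible set of (2)-(3). Through this map, the objective (1) becomes an affine function $\hat f$ on $\mathbb R^N$. The set $Z$ is otherwise arbitrary. Its coordinates may be products, quotients, integer variables or discontinuous functions of $x$.

Fix a box containing $Z$. A *bounding rule* assigns to each closed sub-box $B$ a set $R(B)\subseteq\mathbb R^N$ such that

$$Z\cap B\subseteq R(B),\qquad B'\subseteq B\ \Rightarrow\ R(B')\subseteq R(B). \tag{4}$$

A *scheme* is a reformulation together with a bounding rule. We study two types. In both, there is a fixed integer $s$ such that every $R(B)$ is the projection of a subset of an affine space defined as follows.

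- **(a) Schemes of width $k$.** There are $s$ constraints $L_l(\cdot)\in K_l$, where $L_l$ is affine and $K_l$ is any convex cone in $\mathbb R^k$.
- **(b) Semidefinite schemes.** There is a constraint $L(\cdot)\succeq0$, where $L$ is an affine symmetric matrix of order $s$.

The affine space, the maps and the cones may depend on $B$ in any way compatible with (4).

**2.1 Example**

Linear relaxations have width 1. Now suppose that $Z$ is described by linear, bilinear and fractional constraints and by terms $z_i=f_i(z_j)$. Relax the products and fractions as in (McCormick, 1976), and replace the graph of each $f_i$ by its convex hull over the current range. A planar convex set is a section of a cone in $\mathbb R^3$, so this *termwise* scheme has width 3, whatever the $f_i$ are. This includes the reformulation of Liberti and Pantelides, applied to the constraints. Monotone second-order cone relaxations of bounded size also have width 3, since such cones decompose into three-dimensional ones.

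A box $B$ is *fathomed* for $(f,\varepsilon)$ if $\hat f\ge f^*-\varepsilon$ on $R(B)$. Define

$$S(f,\varepsilon)=\text{the least number of fathomed boxes that cover }Z.$$

Consider an sBB algorithm that discards a box only when it is infeasible, or when its bound is at least the incumbent value minus $\varepsilon$. On termination it has produced such a cover. Hence $S(f,\varepsilon)$ bounds its number of nodes from below, even if its branching decisions are optimal for $f$ and infeasibility is detected at no cost.

Some restrictions of this kind are unavoidable. A rule that knows $f$ can add the constraint $\hat f\ge f^*$, and without monotonicity the endpoints of a box could encode $f$. Without a limit on the type of relaxation, one could use the convex hull of $Z$.

## 3. Fundamental properties

Throughout Sections 3 and 4 a scheme is fixed, and the letter $C$ denotes positive constants depending only on $n,N,k,s$. We treat cases (a) and (b) together.

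In case (a), let $\mathcal C$ be the class of matrices that are sums of $s+1$ entrywise nonnegative matrices of rank at most $k$. In case (b), let $\mathcal C$ be the class of matrices $(\langle A_i,B_j\rangle)$ with $A_i,B_j\succeq0$ of order $s+1$. Both classes are preserved by positive scaling and by deleting or repeating rows and columns.

The first lemma is a form of the factorization theorem of (Yannakakis, 1991; Gouveia et al., 2013), with a rescaling as in (Briët et al., 2015).

**3.1 Lemma**

*(i) If finitely many points $z_i$ lie in $R(B)$ and finitely many affine functions $\psi_j$ are nonnegative on $R(B)$, then $(\psi_j(z_i))\in\mathcal C$.*

*(ii) The matrices of given dimensions in $\mathcal C$ form a closed set. In case (b), a matrix in $\mathcal C$ with entries at most $M$ has factors with $\operatorname{tr}A_i\le s+1$ and $\operatorname{tr}B_j\le M$.*

*Proof.* (i) Regard the $z_i$ as feasible points of the system before projection. In case (a), replace $K_l$ by the cone generated by the vectors $L_l(z_i)$. The feasible set shrinks to a polyhedron containing the $z_i$. Farkas' lemma gives
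$$\psi_j=\beta_j+\sum_l\langle b_{lj},L_l(\cdot)\rangle,$$
with $\beta_j\ge0$ and $\langle b_{lj},L_l(z_i)\rangle\ge0$. This is the required sum.

In case (b), restrict to the affine hull of the $z_i$ and remove the common kernel of the matrices $L(z_i)$. The constraint is then strictly feasible at the barycentre of the $z_i$. Semidefinite duality gives $\psi_j=\beta_j+\langle L(\cdot),B_j\rangle$ on the hull, with $\beta_j\ge0$ and $B_j\succeq0$. One extra diagonal entry accounts for $\beta_j$.

(ii) In case (a), each summand is bounded by the sum, and rank at most $k$ is a closed condition. In case (b), restrict all factors to the range of $\sum A_i$. Take a convex combination of the $A_i$ with largest determinant. Make it the identity by a congruence, applying the dual congruence to the $B_j$. The derivative of $\log\det$ at $I$ in direction $A_i-I$ is nonpositive, so $\operatorname{tr}A_i\le s+1$. Moreover, $\operatorname{tr}B_j$ is a convex combination of matrix entries, so it is at most $M$. Closedness follows by compactness. □

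### 3.1. Two families of test functions

In each case we define a nonnegative form $F$ of degree $e$ on $\mathbb R^k$, a group $\Gamma$ of affine maps of $\mathbb R^k$, and dilations $D_\rho$ for $\rho>0$.

In case (a), write $v=(v_0,v')\in\mathbb R\times\mathbb R^{k-1}$ and let $F(v)=v_0^2$, so $e=2$. An element $\xi=(t,a)$ of $\Gamma$ has a *position* $t\in\mathbb R^k$ and a *slope* $a\in\mathbb R^{k-1}$. Set
$$\xi v=t+(v_0+a\cdot v',\,v'),\qquad D_\rho v=(\rho^2v_0,\rho v'),\qquad D_\rho\xi=(D_\rho t,\rho a).$$

In case (b), let $k=e=4$ and
$$F(v)=v_1^2v_2^2+v_2^2v_3^2+v_3^2v_1^2+v_4^4-4v_1v_2v_3v_4 .$$
This form is nonnegative but is not a sum of squares of polynomials (Choi and Lam, 1977). The group $\Gamma$ consists of the translations $\xi v=t+v$. There is no slope, and $D_\rho$ multiplies points and positions by $\rho^2$.

In both cases put $\kappa(v,\xi)=F(\xi^{-1}v)$. This vanishes when $v$ is the position of $\xi$. For $\zeta\in\Gamma$ and $\rho>0$,
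$$\kappa(\zeta v,\zeta\xi)=\kappa(v,\xi),\qquad \kappa(D_\rho v,D_\rho\xi)=\rho^{2e}\kappa(v,\xi), \tag{5}$$
$$\kappa(\rho v,(\rho t,a))=\rho^e\kappa(v,(t,a)). \tag{6}$$

The group $\Gamma$ has a left-invariant metric that induces the usual topology and that $D_\rho$ multiplies by $\rho$. When there is no slope, take $\|t-\tilde t\|_2^{1/2}$. Otherwise $\Gamma$ is the Heisenberg group, and we take its Carnot–Carathéodory metric. Lebesgue measure is left invariant, so the volume of a ball of radius $\rho$ is proportional to $\rho^Q$ for a fixed $Q>0$.

The next proof adapts the Ramsey argument of (Averkov, 2019) in case (a), and the argument of (Scheiderer, 2018; Fawzi, 2021) in case (b).

**3.2 Lemma**

*There are $\xi_1,\dots,\xi_J$ in the unit ball of $\Gamma$, with positions $t_1,\dots,t_J$, such that $M_0=(\kappa(t_i,\xi_j))$ does not belong to $\mathcal C$.*

*Proof.* *Case (a).* Let $p(\sigma)=(\sigma^k,\sigma,\dots,\sigma^{k-1})$ for $\sigma=1,\dots,m$. For every $k$-subset $I$ of $\{1,\dots,m\}$ there is a slope $a_I$ such that
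$$\kappa\big(p(\sigma),(p(i),a_I)\big)=\prod_{j\in I}(\sigma-j)^2\qquad(i\in I).$$
Take all the elements $(p(i),a_I)$ with $i\in I$, and suppose that their matrix is a sum of $s+1$ nonnegative matrices of rank at most $k$. Keep one row for each $\sigma$.

For large $m$, Ramsey's theorem gives a set $H$ of $k+1$ rows such that, in each summand, the rank of a subset of $H$ depends only on its size. This rank is at most $k$, so it is the same for two consecutive sizes $j,j+1$ with $j\le k$. Hence, in each summand, any $k$ rows of $H$ span the remaining one.

Write $H=I\cup\{\sigma\}$. In a column with slope $a_I$, every summand vanishes on the rows in $I$, and therefore on row $\sigma$. But the sum is positive there, a contradiction. By (5), a dilation moves all the elements into the unit ball and only rescales the matrix.

*Case (b).* Suppose the statement is false. By Lemma 3.1(ii) and Tychonoff's theorem, there are $A(v),B(t)\succeq0$ with
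$$F(v-t)=\langle A(v),B(t)\rangle$$
for all $v,t$ in the unit ball. Let $m(v)$ be the vector of monomials of degree at most 4, and write $F(v-t)=c_t\cdot m(v)$. Let $W$ be the linear span of the pairs $(m(v),A(v))$. Then $c_t\cdot m=\langle A,B(t)\rangle$ for all $(m,A)\in W$.

The set of pairs $(v,H)$, with $H$ a square matrix and $(m(v),HH^T)\in W$, is semialgebraic. It has a point above every $v$ in the ball. It therefore has a semialgebraic selection $H(v)$, which is smooth on some open ball (Bochnak et al., 1998). For $t$ in that ball,
$$F(v-t)=\|B(t)^{1/2}H(v)\|_{\mathrm{Frobenius}}^2 .$$
Each entry of the matrix on the right is smooth in $v$ and is $O(\|v-t\|^2)$. Comparing Taylor terms of degree 4 at $v=t$ expresses $F$ as a sum of squares of quadratic forms, a contradiction. □

### 3.2. One relaxation is accurate for few test functions

The obstruction of Lemma 3.2 survives small perturbations, and can be moved to any place and scale. A set of test functions handled by one relaxation must therefore have holes at all scales. Below, distances between points of $\mathbb R^k$ or $\mathbb R^n$ are in the maximum norm.

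**3.3 Lemma**

*There is $\gamma>0$ with the following property. Let $0<h\le\Delta$, and let $Y\subset\mathbb R^k$ be a finite subset of a cube of side $\Delta$. Let $T\subset\Gamma$ be a closed set whose elements have positions within $h$ of $Y$ and slopes, if any, in $[-1,1]^{k-1}$. If every finite submatrix of $(\kappa(v,\xi)+h^e)_{v\in Y,\,\xi\in T}$ is in $\mathcal C$, then*
$$\operatorname{vol}T\le C\Delta^k(h/\Delta)^\gamma .$$

*Proof.* By translation and (6), assume that $\Delta=1$ and $Y\subset[0,1]^k$. Then $T$ lies in a fixed bounded set.

We claim that there is $\eta\in(0,1)$ such that, whenever $\zeta\in T$ and $\sqrt{h/\eta}\le\rho\le1$, one of the elements $\zeta D_\rho\xi_j$ is at distance at least $\eta\rho$ from $T$.

Suppose this fails for some $\eta$. Choose $\xi_j'\in T$ within $\eta\rho$ of $\zeta D_\rho\xi_j$, and $v_j\in Y$ within $h$ of the position of $\xi'_j$. Applying $\zeta^{-1}$ and then $D_{1/\rho}$ gives elements $\xi_j''$ and points $v_j''$. Each $\xi''_j$ is within $\eta$ of $\xi_j$. Since $\zeta$ has bounded slope, $v_j''$ is within $Ch/\rho^2\le C\eta$ of the position of $\xi_j''$. By (5), the matrix with entries
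$$\rho^{-2e}\big(\kappa(v_i,\xi_j')+h^e\big)=\kappa(v_i'',\xi_j'')+(h/\rho^2)^e$$
belongs to $\mathcal C$. Its distance from $M_0$ tends to zero with $\eta$, uniformly in all the choices. For small $\eta$ this contradicts Lemmas 3.1(ii) and 3.2, which proves the claim.

Let $T[\rho]$ be the $\rho$-neighbourhood of $T$. For $\rho$ in the above range, take a maximal $4\rho$-separated subset of $T$. The balls of radius $6\rho$ about its elements cover $T[2\rho]$. Within distance $3\rho/2$ of each element, the claim provides an open ball of radius $\eta\rho/2$ that misses $T[\eta\rho/2]$. These smaller balls are disjoint and lie in $T[2\rho]$. Hence
$$\operatorname{vol}T[\eta\rho/2]\le\big(1-(\eta/12)^Q\big)\operatorname{vol}T[2\rho].$$
Applying this for $\rho=1,\eta/4,(\eta/4)^2,\dots$, down to $\sqrt{h/\eta}$, gives $\operatorname{vol}T\le Ch^\gamma$. □

## 4. A lower bound on the number of nodes

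Let $n>k$ and write $x=(x',x'')\in\mathbb R^k\times\mathbb R^{n-k}$. For a $k\times(n-k)$ matrix $g$, put $\pi_gx=x'-gx''$. Let $\Theta$ be the set of pairs $\theta=(g,\xi)$ for which:

- the entries of $g$ lie in $[-\frac1{2n},\frac1{2n}]$;
- the position $t$ of $\xi$ lies in $[-\frac12,\frac12]^k$;
- the slope of $\xi$, if any, lies in $[-1,1]^{k-1}$.

Probabilities refer to the uniform distribution on $\Theta$. Our objectives are
$$f_\theta(x)=\kappa(\pi_gx,\xi).$$
Each has degree $e$ and minimum $0$, attained at $x=(t,0)$.

**4.1 Theorem**

*For every scheme of either type there is a constant $C$ such that, for almost every $\theta\in\Theta$ and all sufficiently small $\varepsilon$:*

*(a) if the scheme has width $k$, $n>k$ and $d\ge2$, then*
$$S(f_\theta,\varepsilon)\ge\varepsilon^{-(n-k)/2}\,(\log 1/\varepsilon)^{-C};$$

*(b) if the scheme is semidefinite, $n\ge5$ and $d\ge4$, then*
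$$S(f_\theta,\varepsilon)\ge\varepsilon^{-(n-4)/4}\,(\log 1/\varepsilon)^{-C}.$$

The difficulty is that a box in $\mathbb R^N$ may correspond to an arbitrary set of points $x$. We split each such set into a sparse part, which typically contains few near-minimizers of $f_\theta$, and dense parts, to which Lemma 3.3 applies.

### 4.1. Sparse and dense sets of grid points

Let $h=2^{-\ell}$ with $\ell\ge2$, and let $G=h\mathbb Z^n\cap[-1,1)^n$. For each $p\in G$ choose a *lift* $z(p)\in Z$ that maps to the feasible point with $x=p$. Define the *tube*
$$\tau_\theta=\{p\in G:\ \|\pi_gp-t\|_\infty\le h\}.$$
Every grid value of $x''$ occurs in the tube, because $\|gx''+t\|_\infty<1$. Hence
$$|\tau_\theta|\ge h^{k-n}. \tag{7}$$

Let $\chi_B(\theta)$ be 1 if $B$ is fathomed for $(f_\theta,h^e)$, and 0 otherwise. It is the indicator of a closed set.

The *dyadic cubes* are obtained by repeatedly halving $[-1,1)^n$ in all directions. Their sides are $rh$, with $r=1,2,4,\dots,2/h$. The *density* of $E\subseteq G$ in a dyadic cube of side $rh$ is the number of points of $E$ in the cube, divided by $r^k$.

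Part (i) below is a discrete version of the projection estimate of (Kaufman, 1968).

**4.2 Lemma**

*Let $E\subseteq G$ have density at most $\mu$ in every dyadic cube.*

*(i) $\mathbb E\,|E\cap\tau_\theta|^2\le Ch^k\ell\mu|E|$.*

*(ii) Suppose also that $E$ lies in a dyadic cube of side $rh$, that $|E|=\mu r^k$, and that the lifts of $E$ lie in a box $B$. Then*
$$\mathbb E\big[\chi_B(\theta)\,|E\cap\tau_\theta|\big]\le Ch^k\ell^{1/2}r^{-\gamma/2}|E|.$$

*Proof.* (i) Let $p,q\in E$ be at distance $jh$. Averaging over $t$ shows that both lie in $\tau_\theta$ with probability at most
$$(2h)^k\,\Pr\big(\|\pi_g(p-q)\|_\infty\le2h\big).$$
Suppose $j>4$. If the distance is attained in an $x'$-coordinate, then $\|\pi_g(p-q)\|_\infty\ge jh/2>2h$ for every $g$. Otherwise it is attained in an $x''$-coordinate, and each of the $k$ independent rows of $g$ meets its condition with probability at most $4n/j$. So for all $j$ the pair lies in the tube with probability at most $Ch^k(1+j)^{-k}$.

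For each dyadic $r$, at most $3^n\mu r^k$ points of $E$ are within $rh$ of $p$. Summing over the $\ell+2$ dyadic ranges of distance, and then over $p$, proves (i).

(ii) Fix $g$. Let $T$ be the set of $\xi$ such that $\theta=(g,\xi)\in\Theta$, $\chi_B(\theta)=1$ and $\tau_\theta$ meets $E$. The set $Y=\pi_gE$ lies in a cube of side $2rh$. For $\xi\in T$, the affine function $\hat f_\theta+h^e$ is nonnegative on $R(B)$, and its value at $z(p)$ is $\kappa(\pi_gp,\xi)+h^e$. By Lemma 3.1(i), Lemma 3.3 applies to $Y$ and $T$.

Consequently $\chi_B(\theta)|E\cap\tau_\theta|$ is nonzero with probability at most $C(rh)^kr^{-\gamma}$. By the Cauchy–Schwarz inequality and (i), its expectation is at most
$$C\big((rh)^kr^{-\gamma}\cdot h^k\ell\mu|E|\big)^{1/2}.$$
Substituting $\mu r^k=|E|$ gives (ii). □

### 4.2. Proof of Theorem 4.1

We first reduce to a family of boxes that does not depend on $\theta$, using the decomposition familiar from range searching. Put $L=1+\log_2|G|\le C\ell$. For each of the $N$ coordinates, sort the distinct values taken by the lifts. For $j=0,\dots,L-1$, cut this list into successive blocks of $2^j$ values, the last block possibly shorter. Each value lies in at most $L$ blocks, and each run of consecutive values is a union of at most $2L$ blocks.

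Call a box *canonical* if each of its sides is the interval spanned by a block. Then:

- each lift lies in at most $L^N$ canonical boxes;
- the lifts in any box $B$ are covered by at most $(2L)^N$ canonical boxes contained in $B$.

For a canonical box $B$, let $E_B=\{p\in G:z(p)\in B\}$. The first property gives
$$\sum_B|E_B|\le C\ell^Nh^{-n}. \tag{8}$$

Set $\lambda=\ell^{2n(N+3)/\gamma}$ and decompose each $E_B$ as follows. While the remaining set has density greater than $\lambda$ in some dyadic cube, choose a cube of largest density and remove the points in it as one *piece*. Let $E_B^1$ be the union of the pieces and $E_B^0$ the final remainder.

The set $E_B^0$ satisfies the hypothesis of Lemma 4.2(i) with $\mu=\lambda$. Each piece satisfies the hypotheses of Lemma 4.2(ii) with some $\mu>\lambda$. Since $\mu r^k\le r^n$, its cube has $r\ge\lambda^{1/n}$. Define
$$U(\theta)=\sum_B\chi_B(\theta)\,|E_B^1\cap\tau_\theta|,\qquad V(\theta)=\sum_B|E_B^0\cap\tau_\theta|^2,$$
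with both sums over canonical boxes. Lemma 4.2 and (8) give
$$\mathbb E\,U\le Ch^{k-n}\ell^{-5/2},\qquad \mathbb E\,V\le Ch^{k-n}\ell^{N+1}\lambda .$$
By Markov's inequality, the bounds
$$U(\theta)\le\tfrac12h^{k-n},\qquad V(\theta)\le h^{k-n}\ell^{N+3}\lambda \tag{9}$$
fail with probability at most $C\ell^{-2}$. By the Borel–Cantelli lemma, almost every $\theta$ satisfies (9) for all large $\ell$.

Fix such $\theta$ and $\ell$, and take a cover of $Z$ by $S$ boxes fathomed for $(f_\theta,h^e)$. By (4), their sub-boxes are fathomed too. Hence at most $S(2L)^N$ fathomed canonical boxes cover all the lifts. Counting the points of the tube and using (7) and the Cauchy–Schwarz inequality, we obtain
$$h^{k-n}\le U(\theta)+\big(S(2L)^N\,V(\theta)\big)^{1/2}.$$
With (9), this yields
$$S\ge\frac{h^{k-n}}{4(2L)^N\ell^{N+3}\lambda}.$$
The denominator is at most a fixed power of $\ell$. For a given small $\varepsilon$, choose $h$ with $(h/2)^e<\varepsilon\le h^e$. Since $S(f_\theta,\varepsilon)\ge S(f_\theta,h^e)$, the theorem follows. □

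A countable union of null sets is null. Hence a single quartic objective satisfies (b) for every member of any given countable list of semidefinite schemes, and likewise for (a) with fixed $k$. In particular, the bounds remain valid if the scheme is selected from the sparsity or sign pattern of the objective.

## 5. An algorithm with a fourth-order gap

We now prove the upper bounds in Table I. Let $y\in[-1,1]^n$, and take as variables the monomials in $y$ of degree at most $q$. A point of the lifted space is then a linear functional $\Lambda$ on polynomials of degree at most $q$, with $\Lambda(1)=1$. The *bound factors* of a box are $y_i-y_i^L$ and $y_i^U-y_i$.

The **linear scheme** is the RLT. It takes $x=y$ and $q=d$, and imposes
$$\Lambda(b)\ge0\quad\text{for every product $b$ of at most $q$ bound factors.} \tag{10}$$

The **folded scheme** takes $q=3d$ and substitutes
$$x_i=\varphi(y_i),\qquad \varphi(y)=\tfrac12(3y-y^3). \tag{11}$$
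The function $\varphi$ maps $[-1,1]$ onto itself, so this is an exact reformulation, again with only bilinear and linear constraints. It also maps $[-2,2]$ into $[-1,1]$. Thus points $y$ somewhat outside the root box still yield feasible points $x$. In addition to (10), this scheme imposes
$$\Lambda(b\,\psi^2)\ge0\quad\text{for all affine $\psi(y)$, where $b$ is 1 or a bound factor.} \tag{12}$$
These are $2n+1$ matrix inequalities of order $n+1$, namely the first moment and localizing matrices of (Lasserre, 2001).

A bound factor of a box is the corresponding factor of a sub-box plus a nonnegative constant. Both schemes therefore satisfy (4).

The next lemma shows that (12) is exact for cubics, provided the box is enlarged by a fixed factor. It was suggested by the theorem of (Fefferman and Phong, 1978) that nonnegative $C^{3,1}$ functions are sums of squares of $C^{1,1}$ functions, although the proof does not use that theorem.

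**5.1 Lemma**

*Let $\Lambda$ be a linear functional on polynomials of degree at most 3 in $v\in\mathbb R^n$. Suppose that $\Lambda(1)=1$ and that $\Lambda((1\pm v_i)\psi^2)\ge0$ for all $i$ and all affine $\psi$. Then $\Lambda$ is integration against a probability measure with at most $4n^3+2n$ atoms, all in $[-19n^4,19n^4]^n$.*

*Proof.* The hypothesis gives $\Lambda(\psi^2)\ge0$ and $|\Lambda(v_i)|\le1$. Put $u=O(v-\Lambda(v))/(2\sqrt n)$, where the orthogonal matrix $O$ is chosen so that
$$\Lambda(u)=0,\qquad \Lambda(uu^T)=\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_n^2),\qquad \sigma_1\ge\dots\ge\sigma_n\ge0 .$$
The affine functions $1\pm u_i$ are nonnegative on $[-1,1]^n$, so they are nonnegative combinations of the functions $1\pm v_j$. Thus $|\Lambda(u_i\psi^2)|\le\Lambda(\psi^2)$. By polarization,
$$|\Lambda(u_i\psi\psi')|\le\Lambda(\psi^2)^{1/2}\Lambda(\psi'^2)^{1/2}$$
for all affine $\psi,\psi'$. In particular $\sigma_i\le1$ and $|\Lambda(u_iu_ju_l)|\le\sigma_j\sigma_l$.

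We match the third moments one at a time. Let $K=3n^3$. For each triple $i\le j\le l$ with $\Lambda(u_iu_ju_l)\ne0$, let $\beta=\pm\sigma_l/\sigma_j$ have the sign of that moment. Consider the random point
$$K(\delta_1e_i+\delta_2e_j+\delta_1\delta_2\,\beta e_l),$$
where $\delta_1,\delta_2$ are independent uniform signs. Its mean is zero, and its second-moment matrix is
$$K^2(e_ie_i^T+e_je_j^T+\beta^2e_le_l^T).$$
The only cubic monomial with nonzero expectation is $u_iu_ju_l$. That expectation is $\nu K^3\beta$, where $\nu\in\{1,2,6\}$ depends on which indices coincide.

Give this distribution the total mass
$$\frac{|\Lambda(u_iu_ju_l)|}{\nu K^3|\beta|}\le\frac{\sigma_j^2}{K^3}.$$
It then has the required third moment. Since $\sigma_j\le\sigma_i$, its second-moment matrix is diagonal and at most $(3/K)\Sigma$.

There are at most $n^3$ triples. The sum of their measures has mean zero, the correct third moments, mass at most $1/2$, and a diagonal second-moment matrix $\Sigma'\preceq\Sigma$. Divide the remaining mass $m_0\ge1/2$ equally among the $2n$ points
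$$\pm\big(n(\sigma_i^2-\Sigma'_{ii})/m_0\big)^{1/2}e_i .$$
This corrects the second moments and leaves the odd moments unchanged. All atoms satisfy $\|u\|_2\le3K$, and hence $\|v\|_\infty\le1+18n^{7/2}\le19n^4$. □

The algorithm maintains a partition of the $y$-box into cubes and repeats the following steps.

1. Select a cube with least lower bound. Let $c$ be its centre, $h$ its half-width and $\Lambda$ an optimal solution of its relaxation.
2. In the linear scheme, evaluate $f$ at $\Lambda(y)$. In the folded scheme, apply Lemma 5.1 with $y=c+hv$, and evaluate $f(\varphi(y))$ at the atoms with $y\in[-2,2]^n$.
3. Stop if one of these values is within $\varepsilon$ of the lower bound. Otherwise split the cube into $2^n$ equal cubes.

**5.2 Theorem**

*Let $n\ge2$ and let $f$ be a nonconstant polynomial of degree at most $d$. The algorithm returns an $\varepsilon$-optimal point after $O(\varepsilon^{-(n-1)/2})$ nodes with the linear scheme, and after $O(\varepsilon^{-(n-1)/4})$ nodes with the folded scheme. The same bounds hold for $S(f,\varepsilon)$. The constants depend only on $n$, $d$ and a bound on the coefficients of $f$.*

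*Proof.* Let $p(y)$ be $f-f^*$ expressed in the variables $y$. The selected bound is at most $f^*$, so the selected $\Lambda$ has $\Lambda(p)\le0$. All points evaluated in Step 2 are feasible. At termination, the returned point is therefore $\varepsilon$-optimal and every cube is fathomed.

The identity $2(1\pm ab)=(1+a)(1\pm b)+(1-a)(1\mp b)$ shows by induction that $1\pm v^\alpha$ is a nonnegative combination of products of $|\alpha|$ bound factors. Hence (10) gives
$$|\Lambda(v^\alpha)|\le1\qquad(|\alpha|\le q). \tag{13}$$

We first bound the depth of the tree. Expand $p(c+hv)$ in powers of $v$. In the linear scheme, $\Lambda$ and evaluation at $\Lambda(v)$ agree on terms of degree at most 1. By (13), the gap in Step 3 is $O(h^2)$.

In the folded scheme, suppose that $19n^4h\le1$, so that all atoms lie in $[-2,2]^n$. The functional and the measure agree on terms of degree at most 3. The other terms contribute $O(h^4)$ to each, by (13) and the bound on the atoms. The best atom is no worse than the average, so the gap is $O(h^4)$.

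Thus a cube is split only if $h$ exceeds a constant multiple of $\varepsilon^{1/2}$ in the linear scheme, or of $\varepsilon^{1/4}$ in the folded scheme.

Next we count the cubes of half-width $h$ that can be selected. Call a centre $c$ *exceptional* if, for some $i$ and some multi-index $\alpha$,
$$2nh\,|\partial_i\partial^\alpha p(c)|>|\partial^\alpha p(c)|. \tag{14}$$
If $c$ is not exceptional, then $h^{|\alpha|}|\partial^\alpha p(c)|\le(2n)^{-|\alpha|}p(c)$ for every $\alpha$. As $p$ is not the zero polynomial, this forces $p(c)>0$. Taylor's formula and (13) give
$$\Lambda(p)\ge p(c)\Big(1-\sum_{\alpha\ne0}\frac{(2n)^{-|\alpha|}}{\alpha!}\Big)=p(c)\big(2-\exp(1/2)\big)>0 .$$
So only cubes with exceptional centres are selected.

Fix $i$ and $\alpha$, and restrict $\partial^\alpha p$ to a line of centres in direction $e_i$. If the restriction is zero, (14) never holds on that line. Otherwise, the formula for its logarithmic derivative shows that (14) places $c_i$ within $2nqh$ of one of its at most $q$ complex roots. The centres are $2h$ apart, so this happens at $O(1)$ centres on each of the $h^{1-n}$ lines.

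There are thus $O(h^{1-n})$ exceptional centres. Summing over the dyadic values of $h$ down to the depth found above proves the theorem. □

## 6. Concluding remarks

Theorems 4.1 and 5.2 establish Table I. Among objective-independent monotone schemes of bounded size, the best exponent is exactly $(n-1)/2$ with linear relaxations. Termwise convex relaxations can lower it by at most 1, whatever auxiliary variables and redundant constraints are added. With semidefinite relaxations it lies between $(n-4)/4$ and $(n-1)/4$; we have not determined its exact value.

These are asymptotic worst-case statements, with constants that depend on the scheme. They are compatible with the large savings that reformulation gives at fixed tolerances and on particular problem classes. We make no claim about the practical speed of the folded scheme.

The lower bounds do not cover methods that build variables, cuts or optimality conditions from the numerical coefficients of the objective, or whose relaxations grow as $\varepsilon$ decreases. Indeed, our hard objectives are functions of a few linear forms, and a method that discovers these forms can exploit them. Within the classes of relaxations studied here, exponents below those of Theorem 4.1 can be reached only by such adaptation or by giving up monotonicity.
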